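\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Den}{\mathsf{Den}}
\newcommand{\Unb}{\mathsf{Unb}}
\newcommand{\allr}{\mathfrak{R}^+}
\newcommand{\alli}{\mathfrak{I}^+}
\newcommand{\allm}{\mathfrak{M}^+}
\newcommand{\allp}{\mathfrak{P}^+}
\newcommand{\R}[1]{\mathbf{#1}}
\newcommand{\rel}[1]{\mathrel{\mathbf{#1}}}
\newcommand{\eqi}{{=_i}}
\newcommand{\eqp}{{=_p}}
\newcommand{\lt}{{<}}
\newcommand{\case}[1]{\smallskip\noindent\underline{#1}.}
\renewcommand{\arraystretch}{1.25}

\begin{document}

\title[Points and Intervals: A Short Proof]{Points and Intervals over Dense and Unbounded Linear Orders: A Short Proof of the Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

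\begin{abstract}
Time can be described by points, by intervals, or by both. Up to inverses, there are fourteen basic relations among the points and intervals of a linear order. Conradie, Durhan, and Sciavicco determined which sets of these relations first-order define all the others, over the class of all dense linear orders and over the class of all unbounded ones. Their proof goes through a separate classification for each relation, builds on their earlier results for arbitrary linear orders, and uses a computed enumeration. We give a short, self-contained proof that treats the two classes together and defines only the two endpoints of an interval. With a little more work, we also describe all expressively different sets of basic relations: there are 35 over the dense orders and 42 over the unbounded ones.
\end{abstract}

\maketitle

\section{Introduction}

Temporal reasoning has two traditional primitives, the instant and the period~\cite{vB91}. A language that admits both can speak about the order of points, about Allen's relations between intervals~\cite{All83}, and about the position of a point relative to an interval. This vocabulary is highly redundant, and it is natural to ask which parts of it suffice to recover the whole. Such parts are called \emph{complete}. The answer depends on what is assumed about the flow of time.

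Conradie, Durhan, and Sciavicco answered the question for two-sorted first-order logic in which equality is available only when it is one of the chosen relations. The main theorem of~\cite{CDS20}, Theorem~7.1, lists the minimally complete and the maximally incomplete sets over the class of all dense linear orders and over the class of all unbounded linear orders. The present paper gives a short proof of that theorem, including the fact that the lists are exhaustive.

\medskip
\noindent\textbf{Previous Work and Motivations.} Allen and Hayes~\cite{AH85} showed that \emph{meets} defines the other interval relations in the dense unbounded case. Languages with interval relations only were classified in~\cite{CS11}, and languages with both sorts, over arbitrary and over weakly discrete linear orders, in~\cite{CDS18}. The proof in~\cite{CDS20}, the only one we know of, imports the definability tables of~\cite{CDS18} and refines them for each target relation, once under density and once under unboundedness. Minimality and maximality then rest on an algorithm that closes all sets of relations under the definitions found.

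None of those tables is needed. A set is complete as soon as it defines the two endpoints of an interval, and two observations do most of the work of defining them. First, any relation that cuts the line at an endpoint defines both the order and that endpoint. Second, Ligozat's notation~\cite{Lig91} writes an interval relation as two digits and an interval-point relation as one; once left endpoints are available, a single existential quantifier erases the second digit, up to boundary effects. A one-paragraph case distinction then replaces the enumeration.

Several ingredients are not ours. The counterexamples are those of~\cite{CDS20}, with small changes, and the reduction by order reversal is used there too. Some of our formulas also occur in~\cite{CDS18,CDS20}, literally or nearly so: those for the strict cut in Lemma~\ref{lem:cut}, for \emph{overlaps} in Lemma~\ref{lem:pairs} (unbounded case), for the two triples in Lemma~\ref{lem:two}, and several in Section~\ref{sec:all}. Locating an endpoint by comparing sets of predecessors, as in Lemma~\ref{lem:aux}, is a classical device in the theory of interval orders~\cite{Wie14,Fis85}. Interpreting points as endpoints of intervals is also standard; see~\cite{BJMM18} for \emph{starts} and \emph{finishes} over $\mathbb Q$. Our contribution is the reduction that makes so few definitions sufficient. Everything we use is proved below.

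\medskip
\noindent\textbf{Structure of the paper.} Section~\ref{sec:basics} fixes the notation. Sections~\ref{sec:comp} and~\ref{sec:incomp} contain the completeness and incompleteness results, and Section~\ref{sec:harvest} finishes the proof of the main theorem. Section~\ref{sec:all}, on which that proof does not depend, determines what each incomplete set defines.

\section{Basics}\label{sec:basics}

\subsection{Syntax and semantics}

Let $\mathbb D$ be a linear order. Its elements are \emph{points}, denoted by $a,b,c,p,q$. An \emph{interval} is a pair $x=[x^-,x^+]$ of points with $x^-<x^+$; intervals are denoted by $x,y,z,u$. We write $x^\circ=\{p\mid x^-<p<x^+\}$, and $y\subseteq x$ means that $x^-\le y^-$ and $y^+\le x^+$.

An interval $x$ divides $\mathbb D$ into five \emph{regions}, numbered $0$ to $4$: the points below $x^-$, the point $x^-$, the set $x^\circ$, the point $x^+$, and the points above $x^+$. We write $x\rel{k}p$ if $p$ is in region $k$ of $x$, and $x\rel{kl}y$ if $y^-$ is in region $k$ and $y^+$ is in region $l$ of $x$. These are the relations $k_{ip}$ and $kl_{ii}$ of~\cite{CDS20}; see Tab.~\ref{tab:rel}. Equality of intervals is $\eqi$ and equality of points is $\eqp$. Up to inverses, the basic relations form the set $\allr=\alli\cup\allm\cup\allp$, where
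\[
\alli=\{\R{14},\R{03},\R{04},\R{24},\R{34},\R{44},\eqi\},\qquad
\allm=\{\R0,\R1,\R2,\R3,\R4\},\qquad
\allp=\{\lt,\eqp\}.
\]
The members of $\allm$ are called \emph{mixed}.

\begin{table}[ht]
\centering
\begin{tabular}{|ll|lll|c|}
\hline
\multicolumn{2}{|c|}{Interval-point} & \multicolumn{3}{c|}{Interval-interval} & Inverse\\
\hline
$x\rel0p$ & $p<x^-$ & $x\rel{14}y$ & \emph{starts} & $x^-=y^-,\ x^+<y^+$ & $\R{12}$\\
$x\rel1p$ & $p=x^-$ & $x\rel{03}y$ & \emph{finishes} & $y^-<x^-,\ x^+=y^+$ & $\R{23}$\\
$x\rel2p$ & $p\in x^\circ$ & $x\rel{04}y$ & \emph{during} & $y^-<x^-,\ x^+<y^+$ & $\R{22}$\\
$x\rel3p$ & $p=x^+$ & $x\rel{24}y$ & \emph{overlaps} & $x^-<y^-<x^+<y^+$ & $\R{02}$\\
$x\rel4p$ & $x^+<p$ & $x\rel{34}y$ & \emph{meets} & $x^+=y^-$ & $\R{01}$\\
 & & $x\rel{44}y$ & \emph{before} & $x^+<y^-$ & $\R{00}$\\
\hline
\end{tabular}
\medskip
\caption{The basic relations other than $\lt$, $\eqp$, and $\eqi$.}\label{tab:rel}
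\end{table}

We denote by $\Den$ the class of dense linear orders, which may have a least or a greatest point. We denote by $\Unb$ the class of linear orders with no least and no greatest point, which need not be dense. \emph{Throughout, the class is one of these two, and a statement that names neither holds for both.}

\subsection{(Un)definability}

For $S\subseteq\allr$, let $FO+S$ be two-sorted first-order logic with symbols for the members of $S$ and with no built-in equality. It is interpreted on the points and all the intervals of $\mathbb D$.

\begin{definition}
A set $S$ \emph{defines} a relation $r$ over a class if a single $FO+S$ formula, without parameters, is equivalent to $r$ over every order in the class. The set $S$ is \emph{complete} if it defines every member of $\allr$, and \emph{incomplete} otherwise. We abbreviate \emph{minimally complete set} and \emph{maximally incomplete set}, both with respect to inclusion, by $\mathsf{mcs}$ and $\mathsf{MIS}$.
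\end{definition}

Definitions can be composed, and a relation defines its inverse. We write formulas in endpoint notation: thus $p=x^-$ stands for $x\rel1p$, and $x^-\in y^\circ$ stands for $\exists q\,(x\rel1q\wedge y\rel2q)$.

Reversing the order exchanges $\R0$ with $\R4$, $\R1$ with $\R3$, and $\R{14}$ with $\R{03}$. It takes every other member of $\allr$ to itself or to its inverse. Let $S^\partial$, the \emph{dual} of $S$, be the result of making these three exchanges in $S$. Since both classes are closed under reversal, every definability or undefinability statement implies its dual.

For undefinability we use the invariance of formulas under automorphisms. Suppose that, for some order in the class, a permutation of the points and a permutation of the intervals together preserve every member of $S$ and its negation, but fail to do so for $r$. We then say that they \emph{break} $r$, and $S$ does not define $r$.

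\subsection{Strategy}

Consider the sets
\[
\begin{array}{lll}
N=\alli\cup\allp, & L=\{\R0,\R1,\R{14},\eqi,\eqp,\lt\}, & L^\partial=\{\R3,\R4,\R{03},\eqi,\eqp,\lt\},\\
A=\alli\cup\{\R2,\eqp\}, & B=\{\R2,\R{04},\eqi,\eqp\}, & O=\{\R2,\R{24},\eqi,\eqp,\lt\}.
\end{array}
\]
Tab.~\ref{tab:main} gives the lists of~\cite{CDS20} in compact form. Its first block contains 28 distinct pairs, so there are 29 sets in the left column for $\Den$ and 34 for $\Unb$. We show that the sets on the left are complete, that those on the right are incomplete, and that every $S\subseteq\allr$ contains one on the left or is contained in one on the right.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Class & $\mathsf{mcs}$ & $\mathsf{MIS}$\\
\hline
both & $\{e,r\}$ with $e\in\{\R0,\R1\}$ and $r\in\allr\setminus L$ & $N,\ L,\ L^\partial$\\
 & $\{e,r\}$ with $e\in\{\R3,\R4\}$ and $r\in\allr\setminus L^\partial$ & \\
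\hline
$\Den$ only & $\{\R2,\lt\}$ & $A$\\
\hline
$\Unb$ only & $\{\R2,\R{14}\},\ \{\R2,\R{03}\},\ \{\R2,\R{34}\},\ \{\R2,\R{44}\}$ & $B,\ O$\\
 & $\{\R2,\R{04},\lt\},\ \{\R2,\R{04},\R{24}\}$ & \\
\hline
\end{tabular}
\medskip
\caption{Minimally complete and maximally incomplete sets.}\label{tab:main}
\end{table}

\section{Completeness Results in the Classes $\Den$ and $\Unb$}\label{sec:comp}

\subsection{Definability of endpoints}

\begin{lemma}\label{lem:ends}
The set $\{\R1,\R3\}$ is complete.
\end{lemma}

\begin{proof}
We have $p<q\leftrightarrow\exists x\,(x^-=p\wedge x^+=q)$, and $\lt$ defines $\eqp$. Every other member of $\allr$ is a conjunction of comparisons among points and endpoints.
\end{proof}

We call the relations $p<x^-$ and $p\le x^-$ \emph{left cuts}, and the relations $p<x^+$ and $p\le x^+$ \emph{right cuts}. In particular, $\R0$ is a left cut and the negation of $\R4$ is a right cut.

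\begin{lemma}\label{lem:cut}
Each left cut defines $\lt$ and $\R1$. Each right cut defines $\lt$ and $\R3$.
\end{lemma}

\begin{proof}
Reversal turns right cuts into negations of left cuts, so it is enough to consider a left cut. Let $K(x)$ be the initial segment of $\mathbb D$ that it assigns to $x$. We claim that
\[
p<q\ \leftrightarrow\ \exists x\,(p\in K(x)\wedge q\notin K(x)).
\]
The implication from right to left holds for any initial segments. Let $p<q$. For the non-strict cut take $x=[p,q]$. For the strict cut take $x=[c,q]$ with $p<c<q$ over $\Den$, and $x=[q,c]$ with $q<c$ over $\Unb$. Now $x^-$ is definable: it is the greatest point of $K(x)$ for the non-strict cut, and the least point outside $K(x)$ for the strict one.
\end{proof}

\begin{lemma}\label{lem:aux}
\textup{(i)} Each of $\R{14},\R{34},\R{44}$ defines the relation $x^-=y^-$.
\textup{(ii)} $\R{04}$ defines $\subseteq$.
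\end{lemma}

\begin{proof}
(i) We have $x^-=y^-$ exactly when some interval starts both $x$ and $y$ (over $\Den$), or when $x$ and $y$ both start some interval (over $\Unb$). For $r\in\{\R{34},\R{44}\}$ we have
\[
x^-=y^-\ \leftrightarrow\ \forall z\,(z\mathrel{r}x\leftrightarrow z\mathrel{r}y).
\]
Left to right is clear. If, say, $x^-<y^-$, then $[x^-,y^-]$ meets $y$ but not $x$. An interval before $y$ but not before $x$ is given by $[x^-,c]$ with $x^-<c<y^-$ over $\Den$, and by $[c,x^-]$ with $c<x^-$ over $\Unb$.

(ii) The relation $y\subseteq x$ is defined by $\forall z\,(z\rel{04}y\to z\rel{04}x)$ over $\Den$, and by $\forall z\,(x\rel{04}z\to y\rel{04}z)$ over $\Unb$. Both formulas hold if $y\subseteq x$. Otherwise, by duality, assume $y^-<x^-$. Over $\Den$, the formula fails for any $z$ with $y^-<z^-<z^+<\min(x^-,y^+)$. Over $\Unb$, it fails for $z=[y^-,c]$ with $c>x^+$.
\end{proof}

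\subsection{The sets common to both classes}

\begin{lemma}\label{lem:pairs}
The pairs in the first block of Tab.~\ref{tab:main} are complete.
\end{lemma}

\begin{proof}
By duality, and since $\R0$ defines $\R1$ by Lemma~\ref{lem:cut}, we need only consider $\{\R1,r\}$ with $r\in\{\R2,\R3,\R4,\R{04},\R{03},\R{24},\R{34},\R{44}\}$.

\case{$r$ is mixed} By Lemma~\ref{lem:ends} it suffices to define $\R3$. Lemma~\ref{lem:cut} does so for $r=\R4$. For $r=\R2$, we have
\[
p<x^-\ \leftrightarrow\ \exists y\,(y^-=p\wedge x^-\in y^\circ),
\]
with witness $y=[p,x^+]$. Thus $\R0$ is definable. The disjunction of $\R0$, $\R1$, and $\R2$ is the right cut $p<x^+$, and Lemma~\ref{lem:cut} applies. In the remaining cases it is therefore enough to define one of $\R2,\R3,\R4$.

\case{$r=\R{04}$} Lemma~\ref{lem:aux} gives $\subseteq$. The left endpoints of the intervals $y\subseteq x$ form the set $\{x^-\}\cup x^\circ$, and removing $x^-$ gives $\R2$.

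\case{$r\in\{\R{03},\R{24},\R{34},\R{44}\}$} If $\R{kl}$ is $r$ or its inverse, then $\{\R1,r\}$ defines membership in
\[
T_{kl}(x)=\{y^-\mid x\rel{kl}y\}.
\]
This set consists of those points of region $k$ of $x$ that lie below some point of region $l$. For $r=\R{03}$ we are done, because $T_{23}(x)$ is all of region $2$. Otherwise $r=\R{k4}$ with $k\in\{2,3,4\}$. Over $\Unb$ we are again done, because $T_{k4}(x)$ is all of region $k$.

Over $\Den$ we must allow for a greatest point. The inverse of $\R{k4}$ is $\R{0j}$, where $j=4-k$. By density $T_{0j}(x)$ is all of region $0$, so Lemma~\ref{lem:cut} gives $\lt$. If $x^+$ is the greatest point of $\mathbb D$, then $T_{k4}(x)$ is empty. If it is not, then $T_{k4}(x)$ is region $k$ with the greatest point of $\mathbb D$, if any, removed. By density this set is nonempty, and $x^+$ is its supremum for $k=2,3$ and its infimum for $k=4$. This description of $x^+$ is first-order in $\lt$ and $T_{k4}$, so $\R3$ is definable.
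\end{proof}

\subsection{The sets particular to one class}

\begin{lemma}\label{lem:two}
The remaining sets in the left column of Tab.~\ref{tab:main} are complete over the class for which they are listed.
\end{lemma}

\begin{proof}
They all contain $\R2$. It suffices to define a left cut, since this gives $\R1$ and $\{\R1,\R2\}$ is complete. Write $p<x^\circ$ for $\forall q\,(q\in x^\circ\to p<q)$.

\case{$\{\R2,\lt\}$ over $\Den$} By density, $p\le x^-\leftrightarrow p<x^\circ$.

\case{$\{\R2,\R{14}\}$, $\{\R2,\R{34}\}$, $\{\R2,\R{44}\}$ over $\Unb$} Lemma~\ref{lem:aux} gives $x^-=y^-$, and
\[
x^-<p\ \leftrightarrow\ \exists y\,(y^-=x^-\wedge p\in y^\circ),
\]
since $y^+$ can be chosen above $p$. The negation is a left cut. The set $\{\R2,\R{03}\}$ is complete by duality.

\case{$\{\R2,\R{04},\lt\}$ over $\Unb$} We have $p<x^-\leftrightarrow\exists y\,(x\rel{04}y\wedge p<y^\circ)$. From left to right, take $y=[p,c]$ with $c>x^+$. Conversely, $x\rel{04}y$ implies $x^-\in y^\circ$.

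\case{$\{\R2,\R{04},\R{24}\}$ over $\Unb$} This reduces to the previous case by
\begin{equation}\label{eq:order}
p<q\ \leftrightarrow\ \exists x\,\exists y\,(x\rel{24}y\wedge p\in x^\circ\setminus y^\circ\wedge q\in y^\circ).
\end{equation}
From left to right, take $x=[a,q]$ and $y=[p,b]$ with $a<p$ and $q<b$. Conversely, the right-hand side forces $p\le y^-<q$.
\end{proof}

\section{Incompleteness Results in the Classes $\Den$ and $\Unb$}\label{sec:incomp}

\begin{lemma}\label{lem:incomp}
The sets in the right column of Tab.~\ref{tab:main} are incomplete over the classes for which they are listed.
\end{lemma}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|l|l|c|}
\hline
Set & Order & Points & Intervals & Breaks\\
\hline
$N$ & $\mathbb Q$ & $p\mapsto p+1$ & fixed & $\R1$\\
$L$ & $\mathbb Q$ & fixed & $[a,b]\mapsto[a,2b-a]$ & $\R3$\\
$A$ & $\{p\in\mathbb Q\mid 0\le p\le1\}$ & swap $0$, $1$ & fixed & $\lt$\\
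$B$ & $\mathbb Q$ & $p\mapsto-p$ & $[a,b]\mapsto[-b,-a]$ & $\lt$\\
$O$ & $\mathbb Z$ & fixed & swap $[0,1]$, $[1,2]$ & $\R1$\\
\hline
\end{tabular}
\medskip
\caption{Permutations witnessing incompleteness. A swap fixes everything else.}\label{tab:perm}
\end{table}

\begin{proof}
Use Tab.~\ref{tab:perm}, and duality for $L^\partial$. Each order belongs to the required classes. All the maps are bijections, so they preserve both equalities, and they visibly break the stated relation. The other relations in each set are preserved for the following reasons. The set $N$ has no mixed relation. For $L$, doubling lengths keeps left endpoints, and keeps the order of right endpoints among intervals with a common left endpoint. For $A$, neither $0$ nor $1$ is interior to any interval. For $B$, reflection preserves interiors and \emph{during}. For $O$, a unit interval of $\mathbb Z$ has empty interior, and it neither overlaps nor is overlapped by any interval.
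\end{proof}

\section{Harvest: The Classification for $\Den$ and $\Unb$}\label{sec:harvest}

\begin{theorem}[Conradie, Durhan, and Sciavicco]\label{thm:main}
Over $\Den$ and over $\Unb$, the minimally complete subsets of $\allr$ are exactly those listed for that class in the left column of Tab.~\ref{tab:main}, and the maximally incomplete subsets are exactly those listed for it in the right column.
\end{theorem}

\begin{proof}
Fix the class, and let $S\subseteq\allr$ be contained in no set of the right column. We show that $S$ contains a set of the left column. As $S\not\subseteq N$, it has a mixed relation. If it has $\R0$ or $\R1$, then $S\not\subseteq L$ yields a pair of the first block; the case of $\R3$ or $\R4$ is dual. So assume that $\R2$ is its only mixed relation. Over $\Den$, $S\not\subseteq A$ forces $\lt\in S$, and we are done. Over $\Unb$, we are done if $S$ has one of $\R{14},\R{03},\R{34},\R{44}$. If it has none, then $S\not\subseteq O$ forces $\R{04}\in S$, and $S\not\subseteq B$ forces $\lt\in S$ or $\R{24}\in S$. Hence $S$ contains one of the two triples.

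By Lemmas~\ref{lem:pairs}, \ref{lem:two}, and~\ref{lem:incomp}, the complete sets are therefore exactly the supersets of the sets on the left, and the incomplete sets are exactly the subsets of those on the right. It remains to see that there are no proper inclusions within a column. On the left, neither triple contains a pair listed for $\Unb$. On the right, $N,L,L^\partial,A,B,O$ contain, respectively,
\[
\{\R{34},\lt\},\quad\{\R1\},\quad\{\R3\},\quad\{\R2\},\quad\{\R2,\R{04}\},\quad\{\R2,\R{24}\},
\]
and in each case no other set listed for the same class does.
\end{proof}

\section{The Expressive Power of the Incomplete Sets}\label{sec:all}

The intermediate tables of~\cite{CDS20} address a finer question, namely which sets define a given relation $r$. We answer it for all $r$ at once. Call $S\subseteq\allr$ \emph{closed} if it contains every member of $\allr$ that it defines. Intersections and duals of closed sets are closed, and a set defines $r\in\allr$ exactly when $r$ belongs to its least closed superset. So it suffices to list the closed sets.

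\subsection{Further definability results}

\begin{lemma}\label{lem:rules}
\textup{(i)} Each of $\lt$ and $\R1$ defines $\eqp$, and over $\Unb$ so does $\R2$.
\textup{(ii)} Each of $\R{14},\R{03},\R{04}$ defines $\eqi$.
\textup{(iii)} Over $\Den$, $\R2$ defines $\R{04}$.
\textup{(iv)} Over $\Unb$, $\{\R2,\lt\}$ defines $\R{24}$.
\end{lemma}

\begin{proof}
(i) The case of $\lt$ is clear. For $\R1$ and $\R2$, two points are equal exactly when the same intervals are related to them. Indeed, points $p<q$ are separated by $[p,q]$ in the first case, and by $[a,q]$ with $a<p$ in the second.

(ii) Use Lemma~\ref{lem:aux}. Two intervals are equal exactly when they have the same left endpoint and neither starts the other, and also exactly when each is included in the other. The case of $\R{03}$ is dual to that of $\R{14}$.

(iii) By density, $x\subseteq y$ is equivalent to $x^\circ\subseteq y^\circ$. Next, $x\rel{04}y$ holds exactly when there are two $\subseteq$-incomparable intervals that include $x$ and are included in $y$. For if $x\rel{04}y$, we can take $[y^-,x^+]$ and $[x^-,y^+]$, while if $x\subseteq y$ and the two share an endpoint, the intervals between them form a chain.

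(iv) We have $x\rel{24}y$ exactly when there are $p<q$ such that $p\in x^\circ\setminus y^\circ$, $q\in y^\circ\setminus x^\circ$, and every $c$ with $p\le c\le q$ lies in $x^\circ\cup y^\circ$. If $x\rel{24}y$, take $p=y^-$ and $q=x^+$. Conversely, the conditions give $x^-<p\le y^-$ and $p<x^+\le q<y^+$. Taking $c=x^+$ then gives $y^-<x^+$.
\end{proof}

\begin{lemma}\label{lem:int}
Each of the following defines all of $\alli$: the relation $\R{34}$; the relation $\R{44}$; any two of $\R{14},\R{03},\R{04},\R{24}$; and, over $\Den$, the relation $\R{24}$ alone.
\end{lemma}

\begin{proof}
Write $x\prec y$ for $x^+\le y^-$. This relation defines all comparisons between endpoints, and hence all of $\alli$. Indeed, $x^+<y^+\leftrightarrow\exists z\,(x\prec z\wedge y\not\prec z)$, with witness $[x^+,y^+]$; the relation $x^-<y^-$ is defined dually; and $x^+<y^-\leftrightarrow\exists z\,(x\prec z\wedge z\prec y)$.

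Since $x\not\prec y\leftrightarrow\exists z\,(z^-=y^-\wedge z^+=x^+)$, Lemma~\ref{lem:aux}(i) and its dual settle $\R{34}$, $\R{44}$, and $\{\R{14},\R{03}\}$. By Lemma~\ref{lem:aux}(ii), $\R{04}$ defines proper inclusion, which is the disjoint union of $\R{14}$, $\R{03}$, and $\R{04}$. Hence $\{\R{04},\R{14}\}$ and $\{\R{04},\R{03}\}$ both define $\{\R{14},\R{03}\}$. Only the sets containing $\R{24}$ remain.

Over $\Den$, the formula $\exists z\,(x\rel{24}z\wedge z\rel{24}y)$ says that $x^-<y^-$ and $x^+<y^+$. Its conjunction with $\neg(x\rel{24}y)$ is $x\prec y$.

Over $\Unb$, the set $\{\R{24},\R{04}\}$ defines $\R{14}$ by
\[
x\rel{14}y\ \leftrightarrow\ x\subseteq y\wedge\neg(x\rel{04}y)\wedge\exists z\,(x\subseteq z\wedge z\rel{24}y).
\]
From left to right, take $z=[c,x^+]$ with $c<x^-$. Conversely, the last conjunct gives $x^+<y^+$, and the first two then give $x^-=y^-$. For $\{\R{24},\R{14}\}$, take a definition of $\prec$ from the complete set $\{\R1,\R{24}\}$. Replace each point variable $p$ by a fresh interval variable $u$, and each atom $x\rel1p$ by the formula $x^-=u^-$ of Lemma~\ref{lem:aux}(i). Every point is a left endpoint, so the meaning is unchanged. The set $\{\R{24},\R{03}\}$ is dual.
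\end{proof}

\subsection{The closed sets}

\begin{table}[ht]
\centering
\begin{tabular}{|l|p{0.56\textwidth}|c|c|}
\hline
Mixed relations & Incomplete closed sets & $\Den$ & $\Unb$\\
\hline
none & $P\cup J$, where $P$ is $\emptyset$, $\{\eqp\}$, or $\allp$, and $J$ is one of\newline
$\emptyset$, $\{\eqi\}$, $\{\eqi,\R{14}\}$, $\{\eqi,\R{03}\}$, $\{\eqi,\R{04}\}$, $\alli$,\newline
or, over $\Unb$ only, $\{\R{24}\}$ or $\{\eqi,\R{24}\}$ & 18 & 24\\
\hline
$\R0$ or $\R1$ & $K\cup J$, where $K$ is $\{\R1,\eqp\}$ or $\{\R0,\R1,\eqp,\lt\}$,\newline
and $J$ is $\emptyset$, $\{\eqi\}$, or $\{\eqi,\R{14}\}$ & 6 & 6\\
\hline
$\R3$ or $\R4$ & the duals of the sets in the previous row & 6 & 6\\
\hline
$\R2$ & over $\Den$: $A$, $A\setminus\{\eqp\}$, $B$, $B\setminus\{\eqp\}$;\newline
over $\Unb$: $O$, $O\setminus\{\eqi\}$, $B$, $\{\R2,\eqi,\eqp\}$, $\{\R2,\eqp\}$ & 4 & 5\\
\hline
\end{tabular}
\medskip
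\caption{The closed sets other than $\allr$, and their numbers.}\label{tab:closed}
\end{table}

\begin{theorem}\label{thm:all}
Over $\Den$ and over $\Unb$, the closed sets are exactly $\allr$ and those listed for that class in Tab.~\ref{tab:closed}. Thus $\allr$ has $35$ expressively different subsets over $\Den$ and $42$ over $\Unb$.
\end{theorem}

\begin{proof}
Let $S\ne\allr$ be closed. Then $S$ is incomplete, so it lies in an $\mathsf{MIS}$ of Tab.~\ref{tab:main}. If $S$ has no mixed relation, Lemmas~\ref{lem:rules}(i,ii) and~\ref{lem:int} put it in the first row. If it has $\R0$ or $\R1$, then $S\subseteq L$. Since $\R0$ and $\{\R1,\lt\}$ define each other, Lemma~\ref{lem:rules}(i,ii) puts $S$ in the second row. The third row is dual. Finally, let $\R2\in S$. Over $\Den$, we have $S\subseteq A$ and $\R{04},\eqi\in S$, so $S\cap\alli$ is $\{\eqi,\R{04}\}$ or $\alli$ by Lemma~\ref{lem:int}. Over $\Unb$, we have $\eqp\in S$, and $S\subseteq B$ or $S\subseteq O$. Moreover, $\R{04}\in S$ implies $\eqi\in S$, and $\lt\in S$ is equivalent to $\R{24}\in S$ by~\eqref{eq:order} and Lemma~\ref{lem:rules}(iv). In both classes this leaves only the sets of the last row.

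We now show that the listed sets are closed. Every $\mathsf{MIS}$ is closed, by maximality. Each set $W$ in Tab.~\ref{tab:more} lies in an $\mathsf{MIS}$ $M$, and the given permutations of the points and intervals of $\mathbb Q$ preserve $W$ and break every member of $M\setminus W$. So these sets are closed too.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|l|l|l|}
\hline
$W$ & $M$ & Points & Intervals & $M\setminus W$\\
\hline
$\alli\cup\{\eqp\}$ & $N$ & swap $0$, $1$ & fixed & $\lt$\\
$\allp\cup\{\eqi,\R{04}\}$ & $N$ & fixed & $[a,b]\mapsto[-b,-a]$ & $\R{14},\R{03},\R{24},\R{34},\R{44}$\\
$\{\R1,\R{14},\eqi,\eqp\}$ & $L$ & $p\mapsto-p$ & $[a,b]\mapsto[-a,b-2a]$ & $\R0,\lt$\\
$L\setminus\{\R{14}\}$ & $L$ & fixed & swap $[0,1]$, $[0,2]$ & $\R{14}$\\
$B$ (over $\Den$) & $A$ & $p\mapsto-p$ & $[a,b]\mapsto[-b,-a]$ & $\R{14},\R{03},\R{24},\R{34},\R{44}$\\
\hline
\end{tabular}
\medskip
\caption{Further closed sets.}\label{tab:more}
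\end{table}

Four rows of Tabs.~\ref{tab:perm} and~\ref{tab:more} are swaps. In each, the two swapped objects stand in the same relations of the set to every object, except for the equality of their own sort. By induction, in a formula that avoids this equality, either object can replace the other as the value of any one variable without changing the truth value. So that equality is not definable from the rest of the set. Hence the following are closed: $\alli$; $L\setminus\{\R{14},\eqi\}$; $A\setminus\{\eqp\}$ over $\Den$; and $O\setminus\{\eqi\}$ over $\Unb$.

All the other listed sets are obtained by intersections and duality. In the first row, $P\cup J=(P\cup\alli)\cap(\allp\cup J)$, and the three sets $P\cup\alli$ have been shown to be closed. The sets $\allp\cup J$ are $N$, $\allp\cup\{\eqi,\R{04}\}$, and the intersections of $N$ with $L$, $L^\partial$, $L\setminus\{\R{14}\}$, $L\setminus\{\R{14},\eqi\}$ and, over $\Unb$, with $O$ and $O\setminus\{\eqi\}$. The second row consists of $L$, $L\setminus\{\R{14}\}$, $L\setminus\{\R{14},\eqi\}$, and their intersections with $\{\R1,\R{14},\eqi,\eqp\}$; the third is dual. The remaining sets of the last row are the intersections of $B$ with $A\setminus\{\eqp\}$ over $\Den$, and with $O$ and $O\setminus\{\eqi\}$ over $\Unb$.
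\end{proof}

\section{Conclusions}

Over dense and over unbounded linear orders, the classification of complete sets comes down to recovering endpoints. In the presence of $\R0$ or $\R1$, any basic relation outside $L$ recovers the right endpoint, and dually for $\R3$ and $\R4$. The two classes disagree about completeness only when $\R2$ is the sole mixed relation. The disagreement reflects two things that interiors cannot detect: the difference between the two ends of a bounded order, and the position of an interval with no interior points. We have not treated the classes of all linear orders and of weakly discrete orders, which are classified in~\cite{CDS18}; Lemma~\ref{lem:cut} fails there for the cuts $p<x^-$ and $p\le x^+$.

\end{document}
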